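\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title[Harmonic mean and the memoryless learner]{Harmonic mean, a test vector and the memoryless learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komarova and Rivin found the order of growth of the time that a
memoryless learner needs to identify one of $n$ randomly overlapping
concepts. Their argument passes through eigenvalues, critical points of
random polynomials and stable laws. We prove their theorem by applying
the transition matrix to one explicit vector, after which only the
inequalities of Markov and Chebyshev are needed. The proof also gives
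the exact constants in the two cases where the learning time is
concentrated, and it is uniform as the error probability tends to zero.
\end{abstract}
\maketitle

\section*{Introduction}
The \emph{memoryless learner} is one of the simplest models of language
acquisition (see \cite{niy}). A student has to find out which of the
concepts $R_1,\dots,R_n$ a teacher has in mind; say it is $R_1$. The
student begins with a random guess, and the teacher supplies one
example per step. An example agrees with a wrong guess $R_i$ with
probability $a_i<1$, called the \emph{overlap}. If it agrees, the guess
is kept. If not, the student moves to one of the other $n-1$ concepts,
chosen uniformly. Let $q_N$ be the probability that the guess is still
wrong after $N$ steps, and for $0<\Delta<1$ let $N_\Delta$ be the least
$N\ge0$ with $q_N\le\Delta$.
\begin{quote}
\emph{How large is $N_\Delta$ when there are many concepts and the
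overlaps are random?}
\end{quote}

Suppose that the variables $x_i=1-a_i$, $2\le i\le n$, are independent,
with a common density $f$ on $(0,1]$ such that
\begin{equation}\label{hyp}
\lim_{x\to0}\frac{f(x)}{x^\beta}=c,\qquad 0<c<\infty,\quad \beta>-1.
\end{equation}
Then $N_\Delta$, being a function of the overlaps, is a random
variable. Its order of growth is the main result of Komarova and Rivin
\cite[Theorem A]{kr}. We prove that result in the following form (the
square brackets point to the body of the paper).

\begin{itheorem}{\bf [\ref{main}, \ref{main1}]}\label{A}
Assume \eqref{hyp}, and fix $0<\Delta<1$.
\begin{itemize}
\item If $\beta=0$, then as $n\to\infty$
$$\frac{N_\Delta}{|\log\Delta|\,n\log n}\to c
\quad\text{in probability.}$$
\item If $\beta>0$, then $\mathcal E=\EE(1/x_2)$ is finite, and as
$n\to\infty$
$$\frac{N_\Delta}{|\log\Delta|\,n}\to\mathcal E
\quad\text{in probability.}$$
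\item If $-1<\beta<0$, then, uniformly in $n>1/(1-\Delta)$,
$$\lim_{t\to\infty}\PP\left(\frac1t<
\frac{N_\Delta}{|\log\Delta|\,n^{1/(1+\beta)}}<t\right)=1.$$
\end{itemize}
\end{itheorem}

The statement in \cite{kr} assumes
$f(x)=cx^\beta+O(x^{\beta+\delta})$ for some $\delta>0$, which implies
\eqref{hyp}. In the first two cases it asserts that the ratio lies
between two positive constants with probability tending to one. By
Theorem \ref{A}, any two constants on opposite sides of the limit will
do. The restriction on $n$ in the third case is necessary, since
$N_\Delta=0$ for smaller $n$. Our estimates as $n\to\infty$ in fact
hold simultaneously for all $\Delta\le\Delta_0$, for any fixed
$\Delta_0<1$.

\subsection*{Notation}
As in \cite{kr}, $u\asymp v$ means that $u/v\to1$, and
$\alpha=1+\beta$. We put $y_i=1/x_i$ and, for $b\ge1$,
$$S=\sum_{i=2}^n y_i,\qquad M=\max_{2\le i\le n}y_i,\qquad
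S_b=\sum_{i=2}^n\min(y_i,b).$$
Thus $S_M=S$, and $(n-1)/S$ is the harmonic mean of the $x_i$.

\subsection*{A test vector in place of the spectrum}
The only earlier proof that we know of is the one in \cite{kr}; the
theorem is announced in \cite{kr2} and quoted in \cite{riv}. That proof
computes the characteristic polynomial of the transition matrix,
identifies the eigenvalues with the critical points of another
polynomial, and compares the smallest critical point with the harmonic
mean. It then retains the two leading terms of the spectral expansion
and estimates the coefficient of the second by approximating the left
and right eigenvectors. All of these steps are replaced here by one
deterministic inequality.

\begin{itheorem}{\bf [\ref{bounds}]}\label{B}
For $n\ge3$, any $x_2,\dots,x_n\in(0,1]$, any $0<\Delta<1$ and any
$b\ge1$,
$$\left(\frac{n-1}{n}S_b-1\right)|\log\Delta|-b\ \le\ N_\Delta\ \le\
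(S+M)\,|\log\Delta|+1.$$
\end{itheorem}

The reason behind it is that the expected learning time from a wrong
guess $R_i$ equals $\frac{n-1}{n}(S+y_i)$, and so depends little on
$i$. The expected time still to go is therefore comparable to $Sq_N$,
and at each step it drops by $q_N$. This forces geometric decay.

Following the expectation of a test function in this way is a standard
method. Our upper bound is an instance of the multiplicative drift
argument of Doerr, Johannsen and Winzen \cite{djw}, in the form with
tail bounds due to Doerr and Goldberg \cite{dg}, and the mean hitting
time is a familiar choice of test function (see \cite{len}). What we
add is the explicit vector for this chain, and the observation that it
can be truncated at any level $b$. The truncation makes the lower bound
effective for every $\Delta$ and $\beta$. Related work, which we do not
use, includes the theory of nearly exponential hitting times
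\cite{ald,oli} and the spectral analysis of Bouchaud's trap model on
the complete graph \cite{bf}, a continuous time analogue of the learner
with no absorbing state.

\subsection*{The size of the harmonic mean}
In \cite{kr} the sum $S$ is studied through its stable limit law, with
a Fourier estimate of the rate of convergence when $\beta=0$. This
gives limit theorems for the harmonic mean which are of independent
interest, and which we do not reprove. For Theorem \ref{A} the mean and
variance of $S_b$ suffice. This is the classical truncation method for
the weak law of large numbers \cite[Chapter VII]{feller}; we include
the few lines it takes.

Section \ref{harm} contains these estimates. In Section \ref{mat} we
prove Theorem \ref{B} and deduce Theorem \ref{A}.

\section{Harmonic mean}\label{harm}
\subsection{Preliminaries}
The variables $y_i$ are at least $1$, and by \eqref{hyp}
\begin{equation}\label{tail}
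\PP(y_i>s)=\int_0^{1/s}f(x)\,dx\asymp\frac c\alpha\,s^{-\alpha},
\qquad s\to\infty.
\end{equation}
In particular $\mathcal E=\int_0^\infty\PP(y_2>s)\,ds$ is finite when
$\alpha>1$. For a nonrandom $b\ge1$ let
$$m_b=\EE(S_b)=(n-1)\int_0^b\PP(y_2>s)\,ds.$$
Integrating \eqref{tail}, we find that as $n$ and $b$ tend to infinity,
\begin{equation}\label{mean}
m_b\asymp
\begin{cases}
\mathcal E n, & \alpha>1,\\
c\,n\log b, & \alpha=1,\\
\kappa\,n\,b^{1-\alpha}, & \alpha<1,
\end{cases}
\end{equation}
where in the last case $\kappa=c/(\alpha(1-\alpha))$. The terms of
$S_b$ are independent, and $\min(y_i,b)^2\le b\min(y_i,b)$, so the
variance of $S_b$ is at most $b\,m_b$. Chebyshev's inequality gives,
for $\epsilon>0$,
\begin{equation}\label{cheb}
\PP\bigl(|S_b-m_b|\ge\epsilon m_b\bigr)\le\frac{b}{\epsilon^2m_b}.
\end{equation}

\subsection{The case $\beta\ge0$}
Put $s_n=c\,n\log n$ if $\beta=0$, and $s_n=\mathcal En$ if $\beta>0$.

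\begin{lemma}\label{lln}
If $\beta\ge0$, then $S/s_n\to1$ and $M/s_n\to0$ in probability.
\end{lemma}
\begin{proof}
Take $b=n\sqrt{\log n}$ if $\alpha=1$, and $b=n^\gamma$ with
$1/\alpha<\gamma<1$ if $\alpha>1$. In both cases $b/s_n\to0$, and
$m_b/s_n\to1$ by \eqref{mean}. So $S_b/s_n\to1$ in probability, by
\eqref{cheb}. By \eqref{tail},
$\PP(M>b)\le n\PP(y_2>b)=O(nb^{-\alpha})\to0$. Hence, with probability
tending to one, $M\le b$ and $S=S_b$.
\end{proof}

\subsection{The case $-1<\beta<0$}
\begin{lemma}\label{heavy}
Let $-1<\beta<0$ and $t>0$. Then
$$\limsup_{n\to\infty}\PP(S>tn^{1/\alpha})\le\kappa t^{-\alpha}.$$
If moreover $0<2A<\kappa t^\alpha$, then for $b=n^{1/\alpha}/t$,
$$\limsup_{n\to\infty}\PP(S_b\le Ab)\le\frac4\kappa\,t^{-\alpha}.$$
\end{lemma}
\begin{proof}
First let $b=tn^{1/\alpha}$. If $S>b$ then $S_b\ge b$, because either
$S_b=S$ or some term of $S_b$ equals $b$. By Markov's inequality and
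\eqref{mean}, $\PP(S>b)\le m_b/b\to\kappa t^{-\alpha}$.

Now let $b=n^{1/\alpha}/t$. Then $m_b/b\to\kappa t^\alpha>2A$, so
$Ab\le m_b/2$ for large $n$. Apply \eqref{cheb} with $\epsilon=1/2$.
\end{proof}

\section{The stochastic matrix of the learner}\label{mat}
\subsection{The model}
Let $n\ge3$ and $x_1=0$, and for the moment let $x_2,\dots,x_n$ be
arbitrary numbers in $(0,1]$. The student's guess is the Markov chain
of \cite{kr}, with transition matrix
$$T_{ij}=\begin{cases}1-x_i, & j=i,\\ x_i/(n-1), & j\ne i.\end{cases}$$
Its distribution after $N$ steps is the row vector
$\mathbf p^{(N)}=(1/n,\dots,1/n)\,T^N$, and
$q_N=\sum_{i\ge2}p^{(N)}_i$. We write $\theta=n/(n-1)$.

\subsection{A test vector}
\begin{lemma}\label{vector}
Let $z_2,\dots,z_n$ be real numbers with sum $Z$. Define the column
vector $\mathbf h$ by $h_1=0$ and $h_i=Z+z_i$ for $i\ge2$. Then
$\sum_ih_i=nZ$, $(T\mathbf h)_1=0$, and
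$$(T\mathbf h)_i=h_i-\theta x_iz_i,\qquad i\ge2.$$
\end{lemma}
\begin{proof}
We have $\sum_ih_i=(n-1)Z+Z$ and $(T\mathbf h)_1=h_1$. For $i\ge2$,
\[
(T\mathbf h)_i=(1-x_i)h_i+\frac{x_i}{n-1}(nZ-h_i)
=h_i-\theta x_i(h_i-Z).\qedhere
\]
\end{proof}

For $b\ge1$ put $r_b=S_b/\theta-1$. This is positive, since
$S_b\ge n-1\ge2>\theta$.

\begin{theorem}\label{bounds}
For all $b\ge1$ and all integers $N\ge0$,
\begin{equation}\label{qbounds}
\exp\left(-\frac{N+b}{r_b}\right)\le q_N\le
\exp\left(-\frac{N}{S+M}\right).
\end{equation}
Consequently, for $0<\Delta<1$ and $L=|\log\Delta|$,
\begin{equation}\label{Nbounds}
r_b-\frac bL\le\frac{N_\Delta}{L}\le S+M+\frac1L.
\end{equation}
\end{theorem}
\begin{proof}
Take $z_i=\min(y_i,b)$ in Lemma \ref{vector}, and let
$u_N=\mathbf p^{(N)}\mathbf h$, so that $u_0=S_b$. Since $h_1=0$ and
$S_b\le h_i\le S_b+b$ for $i\ge2$,
\begin{equation}\label{compare}
S_b\,q_N\le u_N\le(S_b+b)\,q_N.
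\end{equation}
Since $x_iz_i\le1$, the lemma gives
\begin{equation}\label{drift}
u_{N+1}=\mathbf p^{(N)}T\mathbf h\ge u_N-\theta q_N.
\end{equation}

For the upper bound let $b=M$. Then $S_b=S$ and $x_iz_i=1$ for all
$i\ge2$, so \eqref{drift} is an equality. With \eqref{compare} it
yields $u_{N+1}\le(1-\theta/(S+M))\,u_N\le e^{-1/(S+M)}u_N$. Hence
$q_N\le u_N/S\le e^{-N/(S+M)}$.

For the lower bound let $b$ be arbitrary. By \eqref{drift} and
\eqref{compare},
$$u_{N+1}\ge\left(1-\frac\theta{S_b}\right)u_N
=\frac{u_N}{1+1/r_b}\ge e^{-1/r_b}u_N.$$
Therefore, as $r_b\le S_b$,
$$q_N\ge\frac{u_N}{S_b+b}\ge\frac{e^{-N/r_b}}{1+b/S_b}
\ge e^{-(N+b)/r_b}.$$

Finally, the upper bound in \eqref{qbounds} shows that
$N_\Delta\le\lceil(S+M)L\rceil$, and the lower bound at $N=N_\Delta$
shows that $N_\Delta+b\ge r_bL$. This is \eqref{Nbounds}.
\end{proof}

\begin{remark}
For $z_i=y_i$, Lemma \ref{vector} says that $\mathbf h/\theta$ solves
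the first step equations for the mean time of absorption. This is how
the vector was chosen. The mean learning time from the uniform start is
thus $(1-1/n)S$; the corresponding value for a learner with full memory
was found in \cite{kr2} to be $S/2$.
\end{remark}

\subsection{Convergence of the learning algorithm}
We return to random overlaps satisfying \eqref{hyp}. Fix
$0<\Delta_0<1$ and put $L_0=|\log\Delta_0|$, so that
$L=|\log\Delta|\ge L_0$ whenever $0<\Delta\le\Delta_0$.

\begin{theorem}\label{main}
If $\beta\ge0$, then as $n\to\infty$
$$\sup_{0<\Delta\le\Delta_0}
\left|\frac{N_\Delta}{|\log\Delta|\,s_n}-1\right|\to0
\quad\text{in probability.}$$
\end{theorem}
\begin{proof}
By \eqref{Nbounds} with $b=M$, for every $\Delta\le\Delta_0$,
$$\left|\frac{N_\Delta}{L}-S\right|\le
\frac Sn+(M+1)\left(1+\frac1{L_0}\right).$$
Divide by $s_n$ and apply Lemma \ref{lln}.
\end{proof}

When $\beta<0$ the largest term $M$ is no longer negligible next to
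$S$, and we use the freedom to take a smaller $b$.

\begin{theorem}\label{main1}
Let $-1<\beta<0$ and $K=3^\alpha\kappa+4/\kappa$. For all sufficiently
large $t$,
\begin{equation}\label{tight}
\liminf_{n\to\infty}\PP\left(\frac1t<
\frac{N_\Delta}{|\log\Delta|\,n^{1/\alpha}}<t
\ \text{ for all }\Delta\le\Delta_0\right)\ge1-\frac K{t^\alpha}.
\end{equation}
Moreover, the third assertion of Theorem \ref{A} holds.
\end{theorem}
\begin{proof}
Let $A=\frac32(2+1/L_0)$, let $\kappa t^\alpha>2A$, and put
$b=n^{1/\alpha}/t$. By Lemma \ref{heavy}, the probability of the event
$$S_b>Ab\quad\text{and}\quad S\le\tfrac13\,tn^{1/\alpha}$$
has lower limit at least $1-Kt^{-\alpha}$. Take $n$ so large that
$b\ge1$ and $tn^{1/\alpha}>3/L_0$. Since $\theta\le3/2$ and $M\le S$,
on this event \eqref{Nbounds} gives, for every $\Delta\le\Delta_0$,
\begin{gather*}
\frac{N_\Delta}{L}>\frac23Ab-1-\frac b{L_0}=2b-1
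\ge\frac{n^{1/\alpha}}t,\\
\frac{N_\Delta}{L}\le2S+\frac1{L_0}<tn^{1/\alpha}.
\end{gather*}
This proves \eqref{tight}.

Now fix $\Delta=\Delta_0$ and $\epsilon>0$. By \eqref{tight} there is a
$t$ for which the probability in the third assertion of Theorem \ref{A}
exceeds $1-\epsilon$ for all but finitely many $n$. Increasing $t$
preserves this. For each remaining $n>1/(1-\Delta)$ we have
$q_0=1-1/n>\Delta$ and $q_N\to0$ (by \eqref{qbounds}, or by
$q_N=\frac12(1-x_2)^N$ if $n=2$), so that $1\le N_\Delta<\infty$. A
large enough $t$ therefore serves for these $n$ as well.
\end{proof}

This completes the proof of Theorem \ref{A}.

\begin{remark}
The order $t^{-\alpha}$ in \eqref{tight} cannot be improved. For
$L\ge3$, inequality \eqref{Nbounds} with $b=M$ gives
$N_\Delta/L\ge M/3-1$, while \eqref{tail} shows that
$\PP(M>tn^{1/\alpha})\to1-\exp(-ct^{-\alpha}/\alpha)$.
\end{remark}

\end{document}
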